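# On Statistical Inference for Binary Time Series with Arbitrarily Many Omitted Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fitted binary vector autoregression is usually read as a network of influences, although the recorded series are seldom the whole system. This manuscript studies a generalized binary vector autoregressive process of which only $k$ components are observed. The number of omitted components and the graph that connects them are unrestricted. We show that omitted common causes cancel exactly from a Yule–Walker equation extrapolated to lag $-1$. When the series are persistent, this gives finite-sample simultaneous confidence regions and an estimator of the directed graph among the observed series. Up to powers of $\log n$, the error is $(\log k/n)^{\omega/2}$, uniformly in the number of omitted components. The exponent $\omega\in(0,1)$ is an explicit harmonic measure. We prove that it is minimax optimal and that persistence cannot be dropped. The method also allows arbitrarily correlated innovations, under which the corresponding Gaussian problem is not identified.

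## 1 Introduction

Practitioners fit autoregressions to binary series to learn which series drives which. Dai and Zhang (2025) developed simultaneous inference for the generalized binary vector autoregressive (gbVAR) model of Jentsch and Reichmann (2022) in high dimensions. They applied it to seven stocks and to trade among seven countries, and gave economic explanations for the selected coefficients.

Such explanations face an old difficulty: other stocks and countries were left out. An omitted series that drives two observed ones creates a lagged association between them (Lütkepohl, 1982), and a longer record makes this association more significant. Enlarging the model helps only if everything relevant can be recorded. What is needed is inference whose validity and accuracy do not depend on how much was omitted.

This manuscript provides such inference. Its main assumption is *persistence*: a series is more likely to repeat its own value than to draw on the other series. We impose no bound on the number of omitted series, and no sparsity, low-rank, acyclicity or genericity condition on their network. They may be influenced by the observed series. There are three results.

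1. **Identification.** Extrapolate the lagged cross-moments from lags $0,1,2,\dots$ to lag $-1$, and subtract the actual moment at lag $-1$. Omitted common causes contribute nothing to the difference (Theorem 4).
2. **Inference.** Linear programs turn this identity into finite-sample confidence regions and a graph estimator. Their error does not involve the number of omitted series (Theorems 8 and 9). For fixed $k$ and uncorrelated innovations, only the omitted series need to be persistent (Theorem 10).
3. **Optimality.** The exponent of the rate is exact (Theorem 11). Confounding alone already rules out root-$n$ inference (Theorem 12). A polynomial sample size suffices if and only if the margin of persistence is positive (Corollary 13).

Section 2 reviews earlier work. Section 3 introduces the model and the identity, Section 4 the algorithms, and Section 5 the theory. Section 6 evaluates the exponent, and Section 7 concludes. All proofs are in the appendices.

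**Notation.** For a vector, $|\cdot|_1$ and $|\cdot|_\infty$ are the usual norms. For a matrix, $|A|_\infty=\max_i\sum_j|a_{ij}|$ and $|A|_{\max}=\max_{i,j}|a_{ij}|$, and $A_{i\cdot}$ is row $i$. For a random variable, $\|X\|_2=(\mathbb EX^2)^{1/2}$. For a power series $f(z)=\sum_{h\ge0}f_hz^h$, put $\|f\|_W=\sum_h|f_h|$. Unless stated otherwise, $C,C_1,\dots$ are positive constants depending only on the numbers $\kappa,\rho$ introduced below, and $C$ may change from line to line.

## 2 Related literature

**High-dimensional binary time series.** Katselis et al. (2016), Pandit et al. (2019) and Dai and Zhang (2025) estimate sparse binary autoregressions. They assume that every component is observed.

**Autoregressions with hidden components.** The closest work is Geiger et al. (2015), who allow at most as many hidden as observed components. They identify the observed coefficient block generically under independent non-Gaussian noise. Without feedback to the hidden series, they identify it from autocovariances up to finitely many candidates.

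Other results restrict the hidden network:

- Jalali and Sanghavi (2012) need a few pervasive hidden series.
- Salehkaleybar et al. (2018) need an acyclic hidden block, which excludes persistence, and a condition on noise ratios.
- Matta and Sayed (2019) treat symmetric coefficient matrices on random graphs.
- Thams et al. (2022) and Reiter et al. (2024) use instruments or graphical criteria.
- Jung and Lee (2026) obtain generic local identification for Hawkes processes with one latent signal.

Conditional-independence methods (Gerhardus and Runge, 2020) allow general hidden structure, but may leave influence and confounding unresolved. To our knowledge, no earlier result gives a rate that is uniform over directed hidden networks of arbitrary size.

**Borrowed tools.** Removing constant covariances through changing variances follows Rigobon (2003). The graph we recover is the directed part of the latent projection of Verma and Pearl (1990). Balancing worst-case bias against noise follows Donoho (1994), and Algorithm 2 adapts Cai et al. (2011). Linear programs and three-circle bounds play similar roles in population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017). Trefethen (2020) discusses the accuracy of analytic continuation.

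## 3 Partially observed gbVAR model and its statistical properties

**Definition 1 (gbVAR(1) process).** Let $\mathcal A=(\alpha_{il})\in\mathbb R^{d\times d}$ satisfy $|\mathcal A|_\infty<1$. Put $\beta_i=1-\sum_l|\alpha_{il}|$ and $\mathcal B=\mathrm{diag}(\beta_i)$. Let the innovations $e_t\in\{0,1\}^d$ be i.i.d. over $t$, with means $\mu_{e,i}\in(0,1)$, covariances $\sigma_{e,il}$ and an otherwise arbitrary joint law. Each pair $(t,i)$ has a selector, independent of the other selectors and of the innovations.

- With probability $|\alpha_{il}|$, it sets $X_{t,i}=X_{t-1,l}$ if $\alpha_{il}>0$, and $X_{t,i}=1-X_{t-1,l}$ if $\alpha_{il}<0$.
- With probability $\beta_i$, it sets $X_{t,i}=e_{t,i}$.

Following the selectors backward from $(t,i)$ reaches an innovation almost surely. This defines the stationary solution, which we use throughout. Let $\mathcal F_t=\sigma(X_s:s\le t)$, $\mu=\mathbb EX_t$, $Z_t=X_t-\mu$, $p_t=\mathbb E[X_t\mid\mathcal F_{t-1}]$ and $\varepsilon_t=X_t-p_t$. Then

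$$2p_t-\mathbf 1=\mathcal A(2X_{t-1}-\mathbf 1)+\mathcal B(2\mu_e-\mathbf 1),\qquad Z_t=\mathcal AZ_{t-1}+\varepsilon_t. \tag{1}$$

Given $\mathcal F_{t-1}$ and $e_t$, the coordinates of $X_t$ are independent with means $p_t+\mathcal B(e_t-\mu_e)$. Hence

$$\mathbb E[\varepsilon_{t,l}\varepsilon_{t,j}\mid\mathcal F_{t-1}]=\begin{cases}p_{t,j}(1-p_{t,j}),&l=j,\\ \beta_l\beta_j\sigma_{e,lj},&l\ne j.\end{cases} \tag{2}$$

We observe $X_{t,i}$ for $1\le t\le n$ and $i\in O=\{1,\dots,k\}$. The set $H=\{k+1,\dots,d\}$ is omitted. Its size is unknown and may be zero. Write $j\to i$ when $\alpha_{ij}\ne0$. An *omitted path* from $j$ to $i$ is a sequence $j\to h_1\to\dots\to h_m\to i$ with $m\ge1$ and all $h_l\in H$.

**Definition 2 (Reduced coefficient matrix).** If $\mathcal A_{HH}$ is nonsingular, let
$$\Theta=(\theta_{ij})=\mathcal A_{OO}-\mathcal A_{OH}\mathcal A_{HH}^{-1}\mathcal A_{HO}.$$

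Fix $0<\kappa<\rho<1$, and put $a=(\rho+\kappa)/2$ and $r=(\rho-\kappa)/2$. Call series $i$ *persistent* if

$$\alpha_{ii}-\sum_{l\ne i}|\alpha_{il}|\ge\kappa. \tag{3}$$

**Assumptions.**

- **B1.** $|\mathcal A|_\infty\le\rho$, and every omitted series is persistent.
- **B2.** Every observed series is persistent.

B1 implies $|\mathcal A_{HH}-aI|_\infty\le r$, so $\mathcal A_{HH}$ is nonsingular. B1 and B2 together are equivalent to $|\mathcal A-aI|_\infty\le r$. Neither restricts column sums, so one series may influence arbitrarily many others.

**Proposition 3.** *Let $\mathcal A_{HH}$ be nonsingular and $i,j\in O$.*

*(i) If there is no omitted path from $j$ to $i$, then $\theta_{ij}=\alpha_{ij}$.*

*(ii) Fix a graph with loops at all omitted nodes. If $i\neq j$ and the graph has an edge or an omitted path from $j$ to $i$, then $\theta_{ij}\ne0$ for almost all weights on that graph.*

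*(iii) Under B1 and B2, $|\Theta-aI|_\infty\le r$.*

Thus $\Theta$ records influence that is direct or passes through omitted series, and it ignores common causes. If the omitted series are pure confounders, meaning $\mathcal A_{HO}=0$, then $\Theta=\mathcal A_{OO}$.

### 3.1 A Yule–Walker equation at lag $-1$

We treat two settings together.

- **Setting U.** For each $j\in O$, $e_{t,j}$ is uncorrelated with every other coordinate of $e_t$. Put $W_{t,j}=1$.
- **Setting G.** The law of $e_t$ is unrestricted. Put $W_{t,j}=Z_{t-1,j}$.

For $i,j\in O$ define
$$\Gamma^{(h)}_{ij}=\mathbb E[Z_{t+h,i}Z_{t,j}W_{t,j}],\qquad \lambda_j=\mathbb E[p_{t,j}(1-p_{t,j})W_{t,j}],\qquad \Lambda=\mathrm{diag}(\lambda_j).$$
The matrices $\Gamma^{(h)}$ involve only observed series, and $|\lambda_j|\le1/4$. Let $\widetilde\Gamma^{(h)}$ be the $d\times k$ matrix obtained by letting $i$ range over all components. Whenever they are defined, our targets are
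$$J=(\mathcal A^{-1})_{OO}\,\Lambda\qquad\text{and}\qquad\Psi=(\psi_{ij})=\Lambda^{-1}\Theta.$$
The matrix $\Psi$ has the same support as $\Theta$. Under B2 and pure confounding, $\psi_{ij}/\psi_{ii}=\alpha_{ij}/\alpha_{ii}$. This is the signed odds that series $i$ draws on series $j$ rather than on its own past.

**Theorem 4 (Identification).** *Let $\mathcal A$ be nonsingular. In either setting, every polynomial $g(z)=\sum_hg_hz^h$ with $g(0)=1$ satisfies*

$$-\sum_{h\ge0}g_h\Gamma^{(h-1)}=J-\big[g(\mathcal A)\mathcal A^{-1}\widetilde\Gamma^{(0)}\big]_{O\cdot}. \tag{4}$$

*Consequently, two such models of any dimensions with the same matrices $\Gamma^{(h)}$ have the same $J$. For $i\ne j$, $J_{ij}=0$ unless there is a directed path from $j$ to $i$. If $\mathcal A_{HH}$ and $\Lambda$ are nonsingular, then $\Psi=J^{-1}$.*

**Example 1.** Let $O=\{1,2\}$ and
$$\mathcal A=\begin{pmatrix}a&0&u\\ b&a&v\\0&0&a\end{pmatrix}.$$
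The polynomial $g(z)=(1-z/a)^3$ annihilates $\mathcal A$. By (4), a fixed combination of $\Gamma^{(-1)},\dots,\Gamma^{(2)}$ has $(2,1)$ entry $-b\lambda_1/a^2$ and $(1,2)$ entry $0$, whatever the confounding weights $u,v$.

**Remark 5.** In Setting U, the proof applies to any stable VAR(1) process. Setting G has no Gaussian counterpart. Let $x_t$ and $h_t$ be independent Gaussian AR(1) series with coefficient $a$, and let $y_t=ay_{t-1}+b(x_{t-1}+h_{t-1})+\text{noise}$. If we regard $x_t+h_t$ as the omitted series, the edge $x\to y$ disappears and the law of $(x,y)$ is unchanged. Binary data escape this because only the diagonal of (2) varies with the past.

Estimating $\Psi$ requires one more assumption.

- **B3.** $|\lambda_j|\ge\lambda_0>0$ for all $j\in O$.

**Proposition 6.** *In Setting U, $\lambda_j\ge\beta_j\mu_{e,j}(1-\mu_{e,j})$. In Setting G,*
$$|\lambda_j|\ge\mu_j(1-\mu_j)\Big\{\big|\varrho_j(1-\varrho_j)(1-2\mu_j)\big|-\tfrac14\Big(\sum_{l\ne j}|\alpha_{jl}|\Big)^2\Big\},$$
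*where $\varrho_j$ is the lag-one autocorrelation of series $j$.*

In Setting U, B3 therefore holds when the innovations are nondegenerate. In Setting G, it holds for unbalanced series with moderate cross-coefficients. The confidence regions below do not use B3.

## 4 Estimation and inference with omitted components

The characteristic polynomial of $\mathcal A$ would remove the last term of (4), but it is unknown and has degree $d$. We use a short polynomial that nearly annihilates every admissible $\mathcal A$ at once. It is chosen before seeing the data.

**Algorithm 1 (Simultaneous confidence region for $J$).**

*Input:* the observations with $n\ge4$, the bounds $\kappa,\rho$, a level $\alpha\in(0,1)$ and a lag $1\le L\le n/2$.

1. Put $\displaystyle\tau_n=\frac7{1-\rho}\sqrt{\frac{\log(2k^2n/\alpha)}n}$.
2. Over real polynomials $g$ of degree at most $L$ with $g(0)=1$, solve the linear program
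$$\delta_n=\min_g\Big\{\frac1{4\kappa}\|g(a+r\,\cdot)\|_W+\tau_n\|g\|_W\Big\}.$$
3. Form $\widehat Z$ and $\widehat W$ by replacing $\mu$ with the sample mean. For $-1\le h<L$, compute
$$\widehat\Gamma^{(h)}_{ij}=\frac1{n-L}\sum_{t=2}^{n-L+1}\widehat Z_{t+h,i}\widehat Z_{t,j}\widehat W_{t,j}.$$
4. With the minimizing $g$, put $\widehat J=-\sum_{h=0}^Lg_h\widehat\Gamma^{(h-1)}$.

*Output:* the region $\{J:|\widehat J-J|_{\max}\le\delta_n\}$. For $i\ne j$, declare a directed path from $j$ to $i$ if $|\widehat J_{ij}|>\delta_n$.

The second algorithm removes the paths that pass through other observed series.

**Algorithm 2 (Estimation of the graph).**

*Input:* $\widehat J$, $\delta_n$, $\lambda_0$ and a threshold $b_n$.

1. For each $i\in O$, let $\widehat\Psi_{i\cdot}$ minimize $|w|_1$ over row vectors with $|w\widehat J-I_{i\cdot}|_\infty\le\delta_n/\lambda_0$. Take $0$ if there are none.
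2. Select the edge $j\to i$ if $|\widehat\psi_{ij}|>b_n$.

## 5 Asymptotic analysis of the estimator

Define

$$c=\tanh\frac{\operatorname{artanh}\rho+\operatorname{artanh}\kappa}2,\qquad q=\tanh\frac{\operatorname{artanh}\rho-\operatorname{artanh}\kappa}2,\qquad \omega=1-\frac{\log c}{\log q}. \tag{5}$$

Then $0<q<c<1$, $0<\omega<1$ and $q^\omega=q/c$. The map $\varphi(z)=(c-z)/(1-cz)$ preserves the unit disc and the real line, with $\varphi(0)=c$, $\varphi(\kappa)=q$ and $\varphi(\rho)=-q$. It therefore maps
$$K=\{z\in\mathbb C:|z-a|\le r\}$$
onto $\{|z|\le q\}$. Thus $\omega$ is the probability that planar Brownian motion started at $0$ reaches the unit circle before $K$.

### 5.1 Hoeffding-type inequality under dependence

**Lemma 7.** *If $|\mathcal A|_\infty\le\rho$, then with probability at least $1-\alpha$,*
$$\max_{-1\le h<L}|\widehat\Gamma^{(h)}-\Gamma^{(h)}|_{\max}\le\tau_n.$$

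### 5.2 Coverage and consistency

**Theorem 8 (Confidence region).** *Assume B1 and B2. In either setting and for every $d\ge k$,*
$$\mathbb P\big(|\widehat J-J|_{\max}\le\delta_n\big)\ge1-\alpha.$$
*In particular, the probability that Algorithm 1 declares any nonexistent path is at most $\alpha$. If $\tau_n<1$ and $L\ge C\log n$, then*
$$\delta_n\le C\sqrt{\log n}\,\Big(\frac{\log(2k^2n/\alpha)}n\Big)^{\omega/2}.$$

**Theorem 9 (Graph recovery).** *Assume B1 to B3. On the event of Theorem 8, for every $i\in O$,*
$$|\widehat\Psi_{i\cdot}-\Psi_{i\cdot}|_1\le\frac2\kappa\sum_{j=1}^k\min\Big(|\psi_{ij}|,\frac{2\delta_n}{\lambda_0^2}\Big).$$
*Suppose each row of $\Theta$ has at most $s$ nonzero entries, and take $b_n=4s\delta_n/(\kappa\lambda_0^2)$. On the same event, Algorithm 2 selects no pair with $\theta_{ij}=0$ and every pair with $|\theta_{ij}|>b_n/2$.*

For bounded $s$, the estimator is consistent when $\log k\le n^{1-\epsilon}$ for a fixed $\epsilon>0$. There is no condition on $d$.

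The next result drops B2. It covers observed blocks with zero diagonal, such as the first simulation design of Dai and Zhang (2025). It uses a minimum-distance estimator, for which we make no computational claim.

**Theorem 10 (Arbitrary observed block).** *In Setting U, there is an estimator $\check\Psi$ such that every model satisfying B1 and B3 has*
$$\mathbb P\Big(|\check\Psi-\Psi|_{\max}\le C(\log n)^Cn^{-\omega/2}\Big)\ge1-\frac1n,\qquad n\ge4.$$
*Here $C$ depends on $k,\kappa,\rho,\lambda_0$, but not on $d$.*

### 5.3 Optimality

**Theorem 11 (Minimax lower bound).** *Let $k\ge2$ and $n\ge C\log k$. There are $2k-1$ models with independent innovations and the following properties. They satisfy B1, B2 and, in both settings, B3 with $\lambda_0=1/C$. Each row of $\Theta$ has at most two nonzero entries. For every estimator $\widetilde\Psi$, one of these models has*
$$\mathbb P\Big(|\widetilde\Psi-\Psi|_{\max}\ge\frac1{C\sqrt{\log n}}\Big(\frac{\log k}n\Big)^{\omega/2}\Big)\ge\frac25.$$
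*The same holds for estimators of $J$.*

For small enough $\lambda_0$ and bounded $s\ge2$, Theorems 8 to 10 are therefore optimal up to powers of $\log n$. The models in Theorem 11 use omitted paths. The next theorem shows that pure confounding also has a polynomial cost.

Let $P^\delta$ be the fully observed bivariate model with independent fair innovations whose only nonzero coefficient is $\alpha_{21}=\delta$.

**Theorem 12 (Cost of confounding).** *Let $k=2$. For each large $n$ there is a model satisfying B1, with independent fair innovations, $\mathcal A_{OO}=0$ and $\mathcal A_{HO}=0$, and there is a number*
$$\delta\ge C^{-1}(\log n)^{-3}\,n^{-\omega/(1+\omega)},$$
*such that the total variation distance between the laws of the sample under this model and under $P^\delta$ tends to $0$.*

Since $\omega/(1+\omega)<1/2$, root-$n$ inference is impossible even without feedback.

**Corollary 13 (Persistence is the threshold).** *Let $k=2$ and $\lambda_0\le(1-\rho)/4$, and allow any $\kappa<\rho$ in (3). In Setting U under B1 and B3, consider testing "no directed path from 1 to 2" against $P^\delta$, with both error probabilities at most $1/4$.*

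*(i) If $\kappa>0$, then $\delta^{-2/\omega}$ observations suffice, up to logarithmic factors.*

*(ii) If $\kappa=0$, no sample size polynomial in $1/\delta$ suffices.*

*(iii) If $\kappa<0$ and $0<\delta\le\min(|\kappa|,\rho)^3$, no sample size suffices.*

## 6 Numerical values of the exponent

The table evaluates (5). No simulation is involved. For strongly persistent series, protection against an arbitrary omitted network costs little relative to the parametric exponent $0.5$.

| $\kappa$ | $\rho$ | Minimax exponent $\omega/2$ | $\omega/(1+\omega)$ in Theorem 12 |
|---|---|---|---|
| 0.8 | 0.95 | 0.45 | 0.47 |
| 0.5 | 0.90 | 0.34 | 0.41 |
| 0.2 | 0.90 | 0.17 | 0.26 |

## 7 Conclusion

Influence among persistent binary series can be separated from confounding, with a sample size that does not depend on how many series were omitted. The minimax exponent is half of a harmonic measure.

Several questions remain. We estimate $\Theta$ only up to the scale of each row, and we do not separate direct edges from omitted paths. The bounds $\kappa$ and $\rho$ must be supplied, and only order-one models are treated. Under pure confounding, we place the optimal exponent between $\omega/2$ and $\omega/(1+\omega)$ but do not determine it.

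## Appendix A. Proofs in Section 3

### A.1 Proof of Proposition 3

(i) By the Cayley–Hamilton theorem, $\mathcal A_{HH}^{-1}$ is a polynomial in $\mathcal A_{HH}$. Each entry $(\mathcal A_{OH}\mathcal A_{HH}^m\mathcal A_{HO})_{ij}$ is a sum over omitted paths from $j$ to $i$.

(ii) The entry $\theta_{ij}$ is a rational function of the weights. Set all weights to zero except the omitted loops and either the edge or one shortest omitted path. Up to sign, $\theta_{ij}$ is then the product of the path weights divided by the loop weights along the path. So this rational function is not identically zero.

(iii) The argument is standard for Schur complements (Carlson and Markham, 1979). Let $|x|_\infty\le1$ and $\mathcal A_{HH}y=\mathcal A_{HO}x$. At an index $h$ maximizing $|y_h|$,
$$\Big(\alpha_{hh}-\sum_{l\in H\setminus\{h\}}|\alpha_{hl}|\Big)|y_h|\le\sum_{l\in O}|\alpha_{hl}|.$$
By (3), $|y_h|\le1$. Hence $|\mathcal A_{HH}^{-1}\mathcal A_{HO}|_\infty\le1$. Each row of $\Theta-aI$ therefore has $\ell_1$ norm at most that of the same row of $\mathcal A-aI$. ∎

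### A.2 Proof of Theorem 4

The product $Z_{t,j}W_{t,j}$ is $\mathcal F_t$-measurable, so (1) gives $\widetilde\Gamma^{(h)}=\mathcal A^h\widetilde\Gamma^{(0)}$ for $h\ge0$. Both $W_{t,j}$ and $Z_{t,j}-\varepsilon_{t,j}$ are $\mathcal F_{t-1}$-measurable, so
$$\big(\widetilde\Gamma^{(0)}-\mathcal A\widetilde\Gamma^{(-1)}\big)_{lj}=\mathbb E[\varepsilon_{t,l}Z_{t,j}W_{t,j}]=\mathbb E[\varepsilon_{t,l}\varepsilon_{t,j}W_{t,j}].$$
By (2), this equals $\lambda_j$ if $l=j$. Otherwise it equals $\beta_l\beta_j\sigma_{e,lj}\mathbb EW_{t,j}$, which is zero in both settings. Multiplying by $\mathcal A^{-1}$ gives
$$J=\big[\mathcal A^{-1}\widetilde\Gamma^{(0)}-\widetilde\Gamma^{(-1)}\big]_{O\cdot}.$$
Equation (4) now follows from $\sum_{h\ge1}g_h\mathcal A^{h-1}=(g(\mathcal A)-I)\mathcal A^{-1}$.

For two models, let $g$ be the product of their characteristic polynomials, normalized so that $g(0)=1$. The last term of (4) vanishes in both, so their matrices $J$ agree. The path statement holds because $\mathcal A^{-1}$ is a polynomial in $\mathcal A$. Finally, block inversion gives $(\mathcal A^{-1})_{OO}=\Theta^{-1}$. ∎

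### A.3 Proof of Proposition 6

We have $p_{t,j}=\beta_j\mu_{e,j}+(1-\beta_j)x$ for some $x\in[0,1]$. Concavity of $p(1-p)$ gives the first claim.

For the second, let $\pi_x=\mathbb P(X_{t,j}=1\mid X_{t-1,j}=x)$ and $v_x=\mathrm{Var}(p_{t,j}\mid X_{t-1,j}=x)$. Then
$$\lambda_j=\mu_j(1-\mu_j)\{\pi_1(1-\pi_1)-\pi_0(1-\pi_0)-v_1+v_0\}.$$
Stationarity gives $\pi_1-\pi_0=\varrho_j$ and $\pi_0=\mu_j(1-\varrho_j)$. The first two terms in braces thus sum to $\varrho_j(1-\varrho_j)(1-2\mu_j)$. Given $X_{t-1,j}$, the variable $p_{t,j}$ lies in an interval of length $\sum_{l\ne j}|\alpha_{jl}|$. So each $v_x$ lies between zero and a quarter of the squared length. ∎

## Appendix B. Proofs of the main theorems in Section 5

### B.1 Proof of Lemma 7

Run the chain from two states at time $s$, using the same selectors and innovations. The copies can differ at $(s+u,i)$ only if the selectors traced backward from there avoid the innovations for $u$ steps. This has probability at most $\rho^u$.

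Let $T=\sum_t\prod_{\nu=1}^mZ_{t+h_\nu,i_\nu}$, with all time indices in $[1,n]$. Each factor lies in $[-1,1]$. By the coupling, changing $X_s$ changes $\mathbb E[T\mid X_1,\dots,X_s]$ by at most $m/(1-\rho)$. The Azuma–Hoeffding inequality gives
$$\mathbb P\Big(|T-\mathbb ET|>\frac m{1-\rho}\sqrt{n\ell/2}\Big)\le2e^{-\ell}.$$

Take $\ell=\log(2k^2n/\alpha)$. Apply this bound to the $k$ sample means, with $m=1$, and to the $k^2(L+1)$ sums of products, with $m\le3$. These are at most $k^2n$ events. Replacing $\mu$ by the sample mean changes a product by at most three times the largest error of the means. Since $n-L\ge n/2$, the total error is at most
$$\frac{3\sqrt2+3/\sqrt2}{1-\rho}\sqrt{\ell/n}\le\tau_n.\qquad∎$$

### B.2 Proof of Theorem 8

Write $\mathcal A=aI+rV$ with $|V|_\infty\le1$. Then $|g(\mathcal A)|_\infty\le\|g(a+r\,\cdot)\|_W$ and $|\mathcal A^{-1}|_\infty\le1/(a-r)=1/\kappa$. Also $|\widetilde\Gamma^{(0)}|_{\max}\le1/4$. Coverage follows from (4) and Lemma 7, and the claim about paths follows from Theorem 4.

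To bound $\delta_n$, let $N=\lceil\log\tau_n/\log q\rceil$. Then $1\le N\le C\log n$ and $q\tau_n<q^N\le\tau_n$. Put $g^\circ=(\varphi/c)^N$, so that $g^\circ(0)=1$. Its modulus is $c^{-N}$ on the unit circle and $(q/c)^N$ on $\partial K$. On both circles, $|(g^\circ)'|\le CN|g^\circ|$. Lemma 14 gives
$$\|g^\circ\|_W\le C\sqrt N\,c^{-N},\qquad\|g^\circ(a+r\,\cdot)\|_W\le C\sqrt N\,(q/c)^N.$$

Cauchy's estimate on $|z|=c^{-1/2}$ gives $|g_h^\circ|\le C^Nc^{h/2}$. Truncating $g^\circ$ at degree $C_1N$, with $C_1$ a large integer, therefore changes it by at most $(q/c)^N$ in $\|\cdot\|_W$. Since $a+r<1$, every $f$ satisfies $\|f(a+r\,\cdot)\|_W\le\|f\|_W$. So the truncation satisfies both bounds above, and it is feasible in Algorithm 1. Hence
$$\delta_n\le C\sqrt N\,\{(q/c)^N+\tau_nc^{-N}\}\le C\sqrt N\,q^{N\omega}\le C\sqrt{\log n}\;\tau_n^\omega.\qquad∎$$

### B.3 Proof of Theorem 9

Write $\psi=\Psi_{i\cdot}$ and $\hat\psi=\widehat\Psi_{i\cdot}$. By Proposition 3(iii), $|\Theta|_\infty\le\rho$ and the rows of $\Theta$ satisfy (3). Thus $|\psi|_1\le1/\lambda_0$. Since $\psi J=I_{i\cdot}$, the vector $\psi$ is feasible. It follows that
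$$|\hat\psi|_1\le|\psi|_1,\qquad|(\hat\psi-\psi)J|_\infty\le|\hat\psi\widehat J-I_{i\cdot}|_\infty+|\hat\psi|_1\delta_n\le2\delta_n/\lambda_0.$$

Put $y=(\hat\psi-\psi)\Theta^{-1}$. Then $y\Lambda=(\hat\psi-\psi)J$, so $|y|_\infty\le2\delta_n/\lambda_0^2$. Using $\hat\psi=\psi+y\Theta$ and $|u+v|\ge|u|+|v|-2\min(|u|,|v|)$, we get
$$\begin{aligned}|\psi|_1\ge|\hat\psi|_1&\ge\sum_j|\psi_j+y_j\theta_{jj}|-\sum_l|y_l|\sum_{j\ne l}|\theta_{lj}|\\&\ge|\psi|_1+\kappa|y|_1-2\sum_j\min(|\psi_j|,|y|_\infty).\end{aligned}$$
Together with $|\hat\psi-\psi|_1\le|y|_1$, this proves the bound. Under $s$-sparsity the bound is at most $b_n$. The selection claim follows because $|\psi_{ij}|\ge4|\theta_{ij}|$. ∎

### B.4 Proof of Theorem 10

Since $|\Psi|_{\max}\le C$, we may assume that $n$ is large. Take $\alpha=1/n$ and $L=\lceil\log n/\log(1/\rho)\rceil$. Choose any model in Setting U, of any dimension, that satisfies B1 and B3 and whose autocovariances at lags $0,\dots,L-1$ are entrywise within $\tau_n$ of $\widehat\Gamma^{(h)}$. Let $\check\Psi$ be its matrix $\Psi$, or $0$ if there is no such model.

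By Lemma 7, the true model qualifies with probability at least $1-1/n$. Every model has $\Gamma^{(-h)}=\Gamma^{(h)\top}$ and $|\Gamma^{(h)}|_{\max}\le\rho^{|h|}/4$. On the unit circle, the functions $S(z)=\sum_{h\in\mathbb Z}\Gamma^{(h)}z^{-h}$ of the chosen and true models then differ by at most
$$C(L\tau_n+\rho^L)\le C(\log n)^{3/2}n^{-1/2}.$$
Lemma 16 completes the proof. ∎

### B.5 Proof of Theorem 11

*The filter.* The map $\zeta(z)=r/(z-a)$ sends the exterior of $K$, including $\infty$, onto the unit disc. The function $(q/\varphi)^N$ is analytic on that exterior and has modulus one on $\partial K$. Apply Lemma 14 in the variable $\zeta$. With $\eta=1/(C_1\sqrt N)\le1/2$ and $C_1$ large,
$$F=\eta(q/\varphi)^N=\sum_{m\ge0}f_m\zeta^m$$
has real coefficients with $\sum_m|f_m|\le r$. Moreover, $|F|=\eta q^N$ on the unit circle, while $F(0)=\eta q^{N\omega}$.

*The models.* In $P_0$ nothing is omitted and $\mathcal A=aI$. For $2\le j\le k$, obtain $P_{j,\pm}$ from $P_0$ by attaching the network of Lemma 15 for $\pm F$, with source $j$ and target $1$. In every model, choose the observed innovation means so that $\beta_i(2\mu_{e,i}-1)=-(1-\rho)/2$. Then $\mu_{e,i}\in[1/4,1/2)$, and B1 and B2 hold.

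The vector $(zI-\mathcal A_{HH})^{-1}\mathcal A_{Hj}$ has entry $\zeta(z)^m$ at node $(l,m)$. Hence $\Theta$ differs from $aI$ only in the entry $\theta_{1j}=\pm\sum_{m\le M}f_m\zeta(0)^m$. By Lemma 15, we can take $M$ and $R$ so large that $|\theta_{1j}|\ge F(0)/2$ and the input $U_t$ to node 1 has $\|U_t\|_2\le q^N$.

*The divergence.* Nodes $2,\dots,k$ have the same joint law in all the models, and node 1 influences no other node. Given the paths of all other nodes, node 1 is a Markov chain with
$$p_{t,1}=p^0(X_{t-1,1})+\tfrac12U_{t-1},\qquad p^0(x)=\tfrac12+a\big(x-\tfrac12\big)-\tfrac{1-\rho}4.$$
Its conditional success probability at time 1 is $\mu^0+\frac12\sum_{v\ge0}a^vU_{-v}$, where $\mu^0$ is its mean under $P_0$. The numbers $p^0(0)$, $p^0(1)$ and $\mu^0$ are at distance at least $(1-\rho)/4$ from $0$ and $1$.

Use data processing, the chain rule and the bound $\mathrm{KL}(\mathrm{Bern}(p),\mathrm{Bern}(p'))\le(p-p')^2/\{p'(1-p')\}$. For the laws of the sample, they give
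$$\mathrm{KL}(P_{j,\pm},P_0)\le C_2nq^{2N}.$$
Let $N$ be the smallest integer making the right side at most $(\log k)/100$. Then $1\le N\le C\log n$, and $q^N$ is of order $\sqrt{\log k/n}$.

*Assumption B3.* In Setting U, Proposition 6 gives $\lambda_i\ge3(1-\rho)/16$. In Setting G, direct calculation gives
$$\lambda_i=\mu^0(1-\mu^0)\,a(1-\rho)/2>0$$
for a node without input. For node 1, the input changes $p_{t,1}(1-p_{t,1})$ by at most $|U_{t-1}|/2$ and changes $\mu_1$ by at most $C\|U_t\|_2$. So $\lambda_1$ is within $Cq^N$ of the displayed value. Since $n\ge C\log k$, all $\lambda_i$ exceed a positive constant.

*Conclusion.* We have $\psi_{1j}=\theta_{1j}/\lambda_1$ and $J_{1j}=-\theta_{1j}\lambda_j/a^2$. For either target, the $2k-1$ values are therefore pairwise at distance at least $F(0)/C$ in $|\cdot|_{\max}$.

We use Theorem 2.5 of Tsybakov (2009). It concerns $m+1\ge3$ parameters that are pairwise $2\Delta$ apart, with $\mathrm{KL}(P_l,P_0)\le\gamma\log m$ for all $l$ and some $\gamma\in(0,1/8)$. It states that, under one of them, any estimator errs by at least $\Delta$ with probability at least
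$$\frac{\sqrt m}{1+\sqrt m}\Big(1-2\gamma-\sqrt{2\gamma/\log m}\Big).$$
For $m=2k-2$ and $\gamma=1/100$, this exceeds $2/5$. Finally, $F(0)\ge C^{-1}(\log n)^{-1/2}(\log k/n)^{\omega/2}$. ∎

### B.6 Proof of Theorem 12

*The filters.* Define
$$Q(z)=\Big\{1+N(c^{-1}-c)\frac{az}{z-a}\Big\}\Big(\frac c{\varphi(z)}\Big)^N,\qquad F_1(z)=\eta\Big(1-\frac az\Big)\{1-Q(z)\},\qquad F_2(z)=\frac{F_1(z)}z.$$
Since $(c/\varphi)^N=1+N(c^{-1}-c)z+O(z^2)$ near zero, we have $Q(z)=1+O(z^2)$. So $F_1$ and $F_2$ are finite at $\infty$ and have all their poles inside $K$.

On $\partial K$, $|Q|\le CN(c/q)^N$ and $|Q'|\le CN^2(c/q)^N$. Take $\eta=C_1^{-1}N^{-3/2}(q/c)^N$ with $C_1$ large. By Lemma 14, the expansions of $F_1$ and $F_2$ in powers of $\zeta=r/(z-a)$ then have absolute coefficient sums at most $r$. The same lemma, applied on the unit circle, shows that the expansion of $Q$ in powers of $1/z$ has absolute coefficient sum at most $CN^{3/2}c^N$.

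*The model.* Take an omitted node $h$ whose only coefficient is $\alpha_{hh}=a$. Connect it to nodes 1 and 2 by the networks of Lemma 15 for $F_1$ and $F_2$. Give nodes 1 and 2 no other coefficients, and make all innovations independent and fair.

Write $Y=2X-1$ and $\xi_t=Y_{t,h}-aY_{t-1,h}$. Given the past, $\xi_t$ has mean $0$ and second moment $1-a^2$. As $M,R\to\infty$, the inputs converge in $L^2$. The law of the sample therefore converges to the following law. Given the path of $h$, the observations are independent, and both $Y_{t+1,1}$ and $Y_{t+2,2}$ have mean
$$u_t=\eta\Big(\xi_t-\sum_{v\ge0}w_vY_{t-v,h}\Big),\qquad\sum_v|w_v|\le\gamma:=CN^{3/2}c^N.$$
Here $|u_t|\le r<1/2$ and $\gamma\le C$. It suffices to treat this limit law.

Put $V_t=(Y_{t+1,1},Y_{t+2,2})$ and $\mathcal G_t=\sigma(V_{-1},\dots,V_{t-1})$. The sample is a function of $V_{-1},\dots,V_{n-1}$, and
$$\mathbb P\big(V_t=(x,y)\mid\mathcal G_t\big)=\tfrac14\big\{1+(x+y)\,\mathbb E[u_t\mid\mathcal G_t]+xy\,\mathbb E[u_t^2\mid\mathcal G_t]\big\}.$$
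Under $P^\delta$, the $V_t$ are i.i.d. with probabilities $(1+\delta xy)/4$. Choose $\delta=(1-a^2)\eta^2$.

*The comparison.* The variables generating $\mathcal G_t$ depend on node $h$ only up to time $t-1$. Hence
$$\big|\mathbb E[u_t^2\mid\mathcal G_t]-\delta\big|\le C\eta^2\gamma,\qquad\mathbb E[u_t\mid\mathcal G_t]=-\eta\sum_vw_v\,\mathbb E[Y_{t-v,h}\mid\mathcal G_t].$$

We claim that $\|\mathbb E[Y_{s,h}\mid\mathcal G_t]\|_2\le C\eta$ for all $s$. The selectors of $h$ cut time into blocks on which $Y_{\cdot,h}$ is constant, with independent fair signs. Condition on these selectors and on all signs except that of the block containing $s$. Let $\ell$ be the length of this block.

Flipping its sign changes the sequence $(u_t)$ by at most $C\eta\ell$ in $\ell_1$ norm. Since $|u_t|<1/2$, it changes the log-likelihood of the observations by at most $C\eta\ell$. So the posterior mean of the sign is at most $C\eta\ell$ in absolute value. The length $\ell$ has geometric tails, and Jensen's inequality proves the claim.

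It follows that $\|\mathbb E[u_t\mid\mathcal G_t]\|_2\le C\eta^2\gamma$. By the chain rule and $\mathrm{KL}\le\chi^2$, the divergence from $P^\delta$ is at most
$$Cn\eta^4\gamma^2\le CnN^{-3}q^{2(1+\omega)N}.$$
Let $N$ be the smallest integer with $q^{2(1+\omega)N}\le1/n$. The divergence then tends to zero, and $\delta$ is of order $(\log n)^{-3}n^{-\omega/(1+\omega)}$. Pinsker's inequality completes the proof. ∎

### B.7 Proof of Corollary 13

(i) Under the null hypothesis $\psi_{21}=0$, while under $P^\delta$ we have $\psi_{21}\ge4\delta$. Apply Theorem 10.

(ii) For every $\kappa'\in(0,\rho)$, the models of Theorem 12 satisfy the null hypothesis, and they satisfy B3 by Proposition 6. Along a sequence $\delta\to0$, more than $\delta^{-1/\omega(\kappa',\rho)}$ observations are therefore needed. By (5), $\omega(\kappa',\rho)\to0$ as $\kappa'\to0$.

(iii) Take independent fair innovations and two omitted nodes. Let the only edges be $h_1\to1$, $h_1\to h_2$ and $h_2\to2$, each with weight $\delta^{1/3}$. This model satisfies B1, B3 and the null hypothesis. The pairs $(X_{t,1},X_{t+1,2})$ are i.i.d. with fair marginals and correlation $\delta$, exactly as under $P^\delta$. ∎

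## Appendix C. Auxiliary lemmas

The first lemma is a standard coefficient bound of Carlson type.

**Lemma 14.** *Let $f$ be analytic near the closed unit disc. If $|f|\le B$ and $|f'|\le BN$ on the unit circle, with $N\ge1$, then $\|f\|_W\le3B\sqrt N$.*

*Proof.* Parseval's identity gives $\sum_h|f_h|^2(1+h^2/N^2)\le2B^2$. Also $\sum_{h\ge0}(1+h^2/N^2)^{-1}\le1+\pi N/2\le3N$. Apply the Cauchy–Schwarz inequality. ∎

The second lemma builds a prescribed filter out of persistent binary series. Write $Y=2X-1$, and let $\mathsf S$ be the forward time shift.

**Lemma 15.** *Let $F=\sum_{m\ge0}f_m\zeta^m$, where $\zeta(z)=r/(z-a)$, the $f_m$ are real and $\sum_m|f_m|\le r$. In a model with independent innovations, fix a source node $j$ and a target node. Add omitted nodes $(l,m)$, for $1\le l\le R$ and $1\le m\le M$, with independent fair innovations and the following coefficients.*

- *Node $(l,m)$ has coefficient $a$ on itself and $r$ on $(l,m-1)$, where $(l,0)$ means $j$.*
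- *The target has coefficient $f_0$ on $j$ and $f_m/R$ on each $(l,m)$.*

*The new nodes are persistent and have absolute row sum $\rho$. The input to the target, $U_t=\sum_{m=0}^Mf_mR^{-1}\sum_lY_{t,(l,m)}$, satisfies*
$$\|U_t-F(\mathsf S)Y_{t,j}\|_2\le\sum_{m>M}|f_m|+\frac1{(1-\rho)\sqrt R},\qquad\|F(\mathsf S)Y_{t,j}\|_2\le\sup_{|z|=1}|F(z)|.$$

*Proof.* The first claim holds because $a-r=\kappa$ and $a+r=\rho$. Let $\bar Y_{t,m}$ be the average of $Y_{t,(l,m)}$ over $l$. By (1) and (2),
$$\bar Y_{t,m}=a\bar Y_{t-1,m}+r\bar Y_{t-1,m-1}+\bar\varepsilon_{t,m},\qquad\|\bar\varepsilon_{t,m}\|_2\le R^{-1/2}.$$
Thus $\|\bar Y_{t,m}-\zeta(\mathsf S)\bar Y_{t,m-1}\|_2\le R^{-1/2}/(1-a)$. By stationarity $\mathsf S$ is unitary on $L^2$, so $\zeta(\mathsf S)$ has norm at most $r/(1-a)<1$. Summing a geometric series gives
$$\|\bar Y_{t,m}-\zeta(\mathsf S)^mY_{t,j}\|_2\le R^{-1/2}/(1-\rho).$$
This proves the first inequality. The second follows from the spectral theorem. ∎

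The last lemma shows that the observed spectral density $S(z)=\sum_{h\in\mathbb Z}\Gamma^{(h)}z^{-h}$ determines $\Psi$ stably.

**Lemma 16.** *Consider two models in Setting U, of any dimensions, that satisfy B1 and B3. Mark the second by a star. If $|S-S_*|_{\max}\le\tau\le1/3$ on the unit circle, then*
$$|\Psi-\Psi_*|_{\max}\le C\{\log(1/\tau)\}^C\tau^\omega.$$
*Here and in the proof, $C$ depends only on $k,\kappa,\rho,\lambda_0$.*

*Proof.* Since $|\Psi|_{\max}\le C$, we may assume that $\epsilon=1/\log(1/\tau)$ is small.

*Step 1: $\Psi$ is a value of the inverse spectral density.* Let $\Sigma=\mathrm{Cov}(\varepsilon_t)$. By (1),
$$T(z):=S(z)/z=\big[(zI-\mathcal A)^{-1}\Sigma(I-z\mathcal A^\top)^{-1}\big]_{OO}.$$
Put $R(z)=(zI-\mathcal A_{HH})^{-1}$. By B1, $|R(z)|_\infty\le1/\mathrm{dist}(z,K)$ outside $K$. Block inversion gives $T=D^{-1}G$, where
$$D(z)=zI-\mathcal A_{OO}-\mathcal A_{OH}R(z)\mathcal A_{HO},\qquad G(z)=\big[I,\ \mathcal A_{OH}R(z)\big]\,\Sigma\,\big[(I-z\mathcal A^\top)^{-1}\big]_{\cdot O}.$$
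We have $|\Sigma|_{\max}\le1/4$. For $|z|\le1$, each column of the last factor of $G$ has $\ell_1$ norm at most $1/(1-\rho)$. So on the closed unit disc minus $K$, the entries of $D$ and $G$ are analytic and bounded by $C/\mathrm{dist}(z,K)$.

In Setting U, $G(0)=\Lambda$. By B3 and Cauchy's estimate, $T^{-1}=G^{-1}D$ is analytic and bounded by $C$ on a disc $|z|\le1/C$. Since $D(0)=-\Theta$, its value at zero is $-\Psi$.

*Step 2: continuation.* Let $f=\det D\cdot\det D_*$. The matrix $f(T-T_*)$ is analytic on $\{qe^\epsilon\le|\varphi|\le1\}$. Its entries are at most $C\tau$ on the outer boundary and at most $C\epsilon^{-2k}$ on the inner boundary.

Apply Hadamard's three-circle theorem in the variable $\varphi$. At $|z|\le\epsilon$, the outer boundary has weight
$$1-\frac{\log|\varphi(z)|}{\log(qe^\epsilon)}=\omega+O(\epsilon).$$
Since $\tau^{-\epsilon}=e$, it follows that

$$|f(z)|\,|T(z)-T_*(z)|_{\max}\le C\epsilon^{-2k}\tau^\omega\qquad(|z|\le\epsilon). \tag{6}$$

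*Step 3: a lower bound on $f$.* The disc $|z+1|\le1+\kappa/2$ is at distance $\kappa/2$ from $K$, so $f$ is analytic and bounded by $C$ there. Since $D(-1)^{-1}=[(-I-\mathcal A)^{-1}]_{OO}$, we have $|f(-1)|\ge(1-\rho)^{2k}$. By Jensen's formula, $f$ has $\nu\le C$ zeros $z_1,\dots,z_\nu$ in $|z+1|\le1+\kappa/4$, counted with multiplicity.

Let $f_1=f/\prod_l(z-z_l)$. The maximum principle gives $|f_1|\le C$ on the larger disc, and $|f_1(-1)|\ge1/C$. The function $\log(C/|f_1|)$ is nonnegative and harmonic on the smaller disc. Harnack's inequality therefore gives $|f_1|\ge1/C$ on $|z|\le\kappa/8$.

Choose $\epsilon'\in(0,\epsilon]$ at distance at least $\epsilon/(4\nu+4)$ from every $|z_l|$. This is possible because the excluded radii have total length less than $\epsilon/2$. Then $|f|\ge\epsilon^C/C$ on $|z|=\epsilon'$.

*Step 4: conclusion.* On this circle, (6) and the identity $T_*^{-1}-T^{-1}=T_*^{-1}(T-T_*)T^{-1}$ give
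$$|T_*^{-1}-T^{-1}|_{\max}\le C\epsilon^{-C}\tau^\omega.$$
By Step 1, $T_*^{-1}-T^{-1}$ is analytic inside the circle and equals $\Psi-\Psi_*$ at zero. The maximum principle completes the proof. ∎
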